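\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathbb{A}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\Vs}{V_{\mathrm{sm}}}
\newcommand{\Fl}{F_{\mathrm{lt}}}
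\let\emptyset\varnothing
\allowdisplaybreaks

\title{Robust Dynamic Coded Distributed Storage with General Recovery Sets: An Exponential Storage Lower Bound for Nonlinear Schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Robust Dynamic Coded Distributed Storage (RDCDS) when the sets of servers that must recover the message, and the sets that may miss or eavesdrop on an update, form arbitrary families. We allow all memoryless schemes, linear or not, in which the servers have finitely many states and the number of additive updates is unlimited. We prove that the worst-case storage cost of $N$ servers, normalized by the message size, is $2^{\Theta(N)}$ for every message alphabet and length. The updates alone can cause this cost. For every prime $r$ we give explicit families for which each server needs to store only the size of the message if increments are added in characteristic $r$, and essentially the same if the message is never updated, whereas in any other characteristic every scheme has cost $2^{\Omega(N)}$. As a consequence, additively homomorphic secret sharing has exponential information ratio for an explicit access structure, whatever operations are used to combine shares.
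\end{abstract}

\section{Introduction}
Robust Dynamic Coded Distributed Storage (RDCDS), introduced by Jia and Jia \cite{JJ}, asks $N$ servers that never communicate with each other to keep a coded message that users can read and update. To read, a user contacts a set of servers whose storage determines the message. To update, a user who knows neither the message nor the history of the system uploads a coded additive increment. Some servers drop out and miss the update, and others collude to learn the increment. The problem grew out of private read and write \cite{ACSA}. When the requirements are thresholds, it has been solved under homogeneous storage constraints in \cite{JJ}, and with partially storage constrained servers by Zhao, Jia and Jia \cite{ZJJ}. In both cases linear staircase codes meet cut-set bounds, and no server stores more than the size of the message. Heterogeneous recovery sets are proposed as an open direction in \cite{JJ}.

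In this work, we let the recovery sets and the tolerated sets of dropout and colluding servers be arbitrary, and we determine the order of growth of the worst-case storage cost. Our converse covers every memoryless scheme with finite-state servers that supports unlimited updates. Encoders, storage transitions and decoders may be nonlinear, communication is not charged, and the message may be arbitrarily long. We show that the total storage of such a scheme can be forced to exceed the message size by a factor $2^{\Omega(N)}$, which is tight up to the constant in the exponent. This happens even for requirements that a static code meets with about one message worth of storage per server, and that a dynamic code meets with the same storage if the increments are added in a different characteristic. Hence the cut-set and secret sharing arguments of \cite{JJ,ZJJ} can miss the true cost by an exponential factor.

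In the steady state, the storage of an RDCDS scheme is a secret sharing of the message \cite{JJ}. For unrestricted secret sharing, the published lower bounds on the information ratio are only polynomial in $N$ \cite{Csirmaz,Williamson}. Much more is known for \emph{linear} schemes: superpolynomial bounds \cite{BGW}, also for long secrets \cite{BBPT}, exponential bounds \cite{RPRC,PR17}, and separations between characteristics \cite{BW,PR18}. The work closest to ours is that of Pitassi and Robere \cite{PR18} (see also \cite{dR}), who lift Nullstellensatz degree to the size of linear schemes. Our hard instances are of their type, and for linear schemes our counting step is essentially their rank argument with pattern matrices \cite{Sherstov}. Our contribution is to remove linearity. The bound therefore also applies to Benaloh's homomorphic secret sharing \cite{Benaloh}, where even schemes over abelian groups can beat linear ones \cite{JK}. We know of no earlier superpolynomial bound on the information ratio that allows arbitrary operations on the shares.

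The main difficulty is that a nonlinear server may react to the order of the updates. A single streaming automaton can be made insensitive to order \cite{Ganguly,LNW}, but doing this at each server separately may destroy the correlations on which decoding relies. We instead find a finite, possibly non-abelian, group that acts on the storage, and pass to a Sylow $p$-subgroup. We then arrange updates in an order for which the necessary cancellations occur at all servers of a recovery set simultaneously. This order is built degree by degree in the Magnus expansion of a free group. Each step is possible because of a special basis of polynomials, which we obtain by the method of Alekhnovich and Razborov \cite{AR}.

{\it Notations: } We write $[N]=\{1,\dots,N\}$, and $\bS_{\cR}$ for $(\bS_n)_{n\in\cR}$, and similarly for other tuples. Logarithms and entropies are in base $2$. For Boolean variables $(z_e)$, we write $z^{\cI}=\prod_{e\in\cI}z_e$, with $z^{\emptyset}=1$, and we identify a function of these variables with its multilinear polynomial. If a group $G$ acts on a set containing $s$, then $Gs$ is the orbit of $s$. For a prime $p$, $|\cdot|_p$ is the largest power of $p$ that divides the cardinality.

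\section{Problem Statement}\label{sec:model}
There are $N$ servers and a message $\bW^{(t)}$, $t=0,1,\dots$, with values in a nontrivial finite abelian group $\A$. In \cite{JJ,ZJJ}, $\A=\F_q^L$. The storage $\bS_n^{(t)}$ of Server $n$ takes values in a finite set $\cS_n$, which may be arbitrarily large but does not change with $t$. The initial message and storage are set by a coordinator.

The requirements are given by a \emph{pattern} $(\mathfrak{R},\mathfrak{B})$, a pair of nonempty families of subsets of $[N]$. Members of $\mathfrak{R}$ are \emph{recovery sets}, and members of $\mathfrak{B}$ are \emph{tolerated sets}. The pattern is \emph{feasible} if no recovery set is contained in a tolerated set. In \cite{ZJJ}, $\mathfrak{R}$ consists of all sets of size $R_r$, and $\mathfrak{B}$ of all sets of size $\Omega$.

In each time slot a user reads or updates. A read leaves the message and the storage unchanged, and relies on the following constraint.
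\begin{itemize}
\item {\bf Recoverability: } After any sequence of operations, for all $\cR\in\mathfrak{R}$,
\begin{align}
H(\bW^{(t)}\mid\bS^{(t)}_{\cR})=0.
\end{align}
\end{itemize}
In an update, the set $\cD^{(t)}$ of dropout servers is any subset of a tolerated set. The user has an increment $\bD^{(t)}$, uniform over $\A$, and uploads $\bQ_n^{(t)}$ to each server $n\notin\cD^{(t)}$. The upload may include a description of $\cD^{(t)}$. We require the following.
\begin{itemize}
\item {\bf Correctness: } $\bW^{(t+1)}=\bW^{(t)}+\bD^{(t)}$.
\item {\bf Security: } If $\cX\subset[N]\setminus\cD^{(t)}$ and $\cX\cup\cD^{(t)}$ is contained in a tolerated set, then
\begin{align}
I(\bD^{(t)};\bQ_{\cX}^{(t)})=0.
\end{align}
\item {\bf Storage transition: } There are fixed functions $f_n$ such that
\begin{align}
\bS_n^{(t+1)}=\begin{cases}f_n(\bS_n^{(t)},\bQ_n^{(t)}),&n\notin\cD^{(t)},\\ \bS_n^{(t)},&n\in\cD^{(t)}.\end{cases}
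\end{align}
\item {\bf Memorylessness: } The increment and the uploads are independent of the entire past, and their joint distribution depends only on $\cD^{(t)}$.
\end{itemize}
The normalized storage cost of a scheme is
\begin{align}
C_s=\sup\frac{\sum_{n\in[N]}H(\bS_n^{(t)})}{\log|\A|},
\end{align}
where the supremum is over all $t$ and all sequences of operations and dropout sets.

\section{Main Results}
We first describe the hard patterns. Fix a prime $r$, and define the constants
\begin{align}
h=12r,\qquad d=h^2,\qquad m=2^{h^3/2}.
\end{align}
Let $(\cV,\cE)$ be a $d$-regular bipartite multigraph whose second largest adjacency eigenvalue is at most $2\sqrt{d-1}$. Such a graph exists for every even number of vertices \cite{MSS} and can be constructed in polynomial time \cite{Cohen}. Given a large $N$, let $|\cV|$ be the largest multiple of $h$ with $|\cV|(2m)^d\le N$. Put
\begin{align}\label{eq:param}
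M=|\cE|=d|\cV|/2,\qquad K=2|\cV|/h,\qquad\text{so that}\quad m^K=4^M.
\end{align}
For large $N$ we have $M\ge c_rN$, where $c_r=d/(4(2m)^d)$.

Let $\cE(v)$ be the set of edges at the vertex $v$, and fix a vertex $v_0$. For $z\in\{0,1\}^{\cE}$ define
\begin{align}
\ell_v(z)=\mathbf{1}[v=v_0]\pm\sum_{e\in\cE(v)}z_e\ \in\F_r,
\end{align}
with the sign $+$ on one side of the graph and $-$ on the other. Then
\begin{align}\label{eq:sum}
\sum_{v\in\cV}\ell_v(z)=1\quad\text{for all }z,
\end{align}
so the equations $\ell_v(z)=0$ have no common solution. They form a Tseitin system modulo $r$ (cf.\ \cite{BGIP}). A \emph{violation} is a pair $C=(v,a)$ with $a\in\{0,1\}^{\cE(v)}$ and $\ell_v(a)\ne0$. Let $b_C(z)=\mathbf{1}[z_{\cE(v)}=a]$.

The pattern $\Pi_r(N)$ has a server $(C,u)$ for every violation $C=(v,a)$ and every $u\in[m]^{\cE(v)}$. It has a recovery set for each $x\in[m]^{\cE}$ and a tolerated set for each $y:\cE\times[m]\to\{0,1\}$, namely
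\begin{align}
\cR_x&=\{((v,a),u): u=x_{\cE(v)}\},\\
\cB_y&=\{((v,a),u): (y(e,u_e))_{e\in\cE(v)}\ne a\}.
\end{align}
This uses at most $N$ servers. The remaining ones are placed in every tolerated set and in no recovery set. Writing $z(x,y)=(y(e,x_e))_{e\in\cE}$, we have
\begin{align}\label{eq:sees}
(C,x_{\cE(v)})\notin\cB_y\iff b_C(z(x,y))=1.
\end{align}
By \eqref{eq:sum} and \eqref{eq:sees}, $\Pi_r(N)$ is feasible.

\begin{theorem}\label{thm:main}
The following hold for the memoryless finite-state schemes of Section \ref{sec:model}.
\begin{enumerate}
\item Let $r$ be a prime and let $N$ be sufficiently large in terms of $r$. If $|\A|$ is coprime to $r$, then every scheme for $\Pi_r(N)$ has
\begin{align}
C_s\ge2^{c_rN}.
\end{align}
If $\A=\F_q^L$ with $q$ a power of $r$, then $\Pi_r(N)$ has a scheme in which each server stores at most $L$ symbols, so that $C_s\le N$.
\item There is an absolute constant $c>0$ such that, for all sufficiently large $N$, one explicit feasible pattern on $N$ servers forces $C_s\ge2^{cN}$ for every $\A$. Every feasible pattern has, for every $\A$, a scheme with $C_s\le N2^{N-1}$.
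\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:weak}
The converse needs less than Section \ref{sec:model} requires. It suffices that, for each tolerated set $\cB$, the scheme supports one update operation that has some dropout set $\cD_{\cB}\subset\cB$ and is secure against $\cB\setminus\cD_{\cB}$. Thus dropouts without any security, or security without any dropouts, already force the bound. Moreover, if recoverability is relaxed to $H(\bW^{(t)}\mid\bS^{(t)}_{\cR})\le\varepsilon\log|\A|$, the bound of part 1 becomes $(1-\varepsilon)2^{c_rN}$.
\end{remark}

\begin{remark}
Without updates, $\Pi_r(N)$ is cheap for every $\A$. Inject the set $\A$ into $\F_r^{L}$ with $L=\lceil\log_r|\A|\rceil$, and write the message into all-zero storage by one update of the scheme in part 1, with no dropouts. Each recovery set then determines the message, each tolerated set learns nothing, and each server stores at most $\log|\A|+\log r$ bits. So the lower bound does not follow from the fact that the storage is a secret sharing.
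\end{remark}

Call a perfect secret sharing scheme with secrets in $\A$ \emph{additively homomorphic} if each finite share set $\cS_n$ has a binary operation such that combining possible sharings of any $a$ and $a'$, share by share, gives a possible sharing of $a+a'$. The operations need not be commutative or associative.

\begin{corollary}\label{cor:hom}
For all sufficiently large $N$ there is an explicit access structure on $N$ parties for which every additively homomorphic scheme, over any finite abelian group $\A$, satisfies $\sum_n\log|\cS_n|\ge2^{cN}\log|\A|$.
\end{corollary}

\section{Converse Proof of Theorem \ref{thm:main}}
Fix a scheme for $\Pi_r(N)$ that satisfies the weaker assumptions of Remark \ref{rem:weak}. We use five lemmas. Lemma \ref{lem:group} turns the storage cost into the size of an orbit of a finite group. Lemmas \ref{lem:weights}--\ref{lem:word} concern only the graph, and produce a word in a free group. Lemma \ref{lem:orbit} uses this word to show that the orbit is large.

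\subsection{A Group Acting on the Storage}
\begin{lemma}\label{lem:group}
There are a finite group $G$, a homomorphism $\chi:G\to\A$, and actions of $G$ on nonempty subsets $\cS'_n\subset\cS_n$, with the following properties.
\begin{enumerate}
\item For $\cB\in\mathfrak{B}$, let $G_{\cB}$ be the normal subgroup of elements that act trivially on $\cS'_n$ for all $n\in\cB$. Then $\chi(G_{\cB})=\A$.
\item For $s\in\prod_n\cS'_n$ let $\A_{\cR}(s)=\chi(\{g:gs_n=s_n\text{ for all }n\in\cR\})$. For every $\delta>0$ there are a sequence of updates, ending at a time $t$, and a random $s\in\prod_n\cS_n'$ such that, for all $\cR\in\mathfrak{R}$,
\begin{align}
H(\bS_{[N]}^{(t)})&\ge(1-\delta)\,\mathbb{E}\log|Gs|,\label{eq:Horbit}\\
H(\bW^{(t)}\mid\bS_{\cR}^{(t)})&\ge(1-\delta)\,\mathbb{E}\log|\A_{\cR}(s)|.\label{eq:Hequiv}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
A realization of an update applies a map $\cS_n\to\cS_n$ at each server and adds an increment to the message. Call this tuple of $N$ maps and one increment its \emph{effect}. Such tuples form a finite monoid, in which maps are composed and increments are added. Let $\chi$ return the increment.

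A \emph{round} consists of the updates assigned to the sets $\cB\in\mathfrak{B}$, in a fixed order. Let $\mathcal{U}$ be the set of effects that a round has with positive probability. The subsets of a finite monoid form a finite semigroup, so some power $\cG=\mathcal{U}^i$ satisfies $\cG\cG=\cG$. Call $i$ consecutive rounds a \emph{block}. The effects of successive blocks are i.i.d.\ with support $\cG$. The minimal ideal of the finite semigroup $\cG$ contains an idempotent $\iota$, and $G=\iota\cG\iota$ is a group with identity $\iota$ \cite{CP}. It acts on $\cS'_n=\iota_n(\cS_n)$.

Fix $\cB$ and $\Delta\in\A$. By security, the update assigned to $\cB$ has two realizations, with increments $\Delta$ and $0$, whose uploads agree on $\cB\setminus\cD_{\cB}$. They apply the same maps at all servers of $\cB$. Complete them to blocks in the same way, with effects $u$ and $u'$. Then $(\iota u\iota)(\iota u'\iota)^{-1}$ lies in $G_{\cB}$ and has increment $\Delta$. This proves the first property.

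Since $G\subset\cG$, the law of the effect of a block is a mixture in which the uniform law on $G$ has positive weight. Generate each block by first tossing a coin to select the component, and call the block \emph{special} if the uniform law is selected. Run enough blocks that one is special with probability at least $1-\delta$. Let $Z$ consist of the initial message and storage, all coins, and the effects of all blocks except the first special one.

Condition on a value of $Z$ for which there is a special block. Let $s'$ be the storage just before the first special block, and put $s=\iota s'$. The final storage is $ugs$, where $g$ is uniform on $G$ and $u$ is a fixed element of $\cG$ or the identity. The final message is $\chi(g)$ plus a constant. Each $u_n$ is injective on $\cS_n'$, because $\iota u\iota\in G$ permutes $\cS_n'$. Hence, for any $\cR\subset[N]$, knowing $\bS^{(t)}_{\cR}$ is equivalent to knowing the left coset of $g$ modulo the stabilizer of $s_{\cR}$. The two entropies, conditioned on this value of $Z$, are therefore $\log|Gs|$ and $\log|\A_{\cR}(s)|$. Conditioning does not increase entropy, so \eqref{eq:Horbit} and \eqref{eq:Hequiv} follow, with $s$ distributed as it is given that some block is special.
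\end{proof}

\subsection{A Basis Adapted to the Violations}
In this subsection and the next, $p\ne r$ is a prime and $V$ is the space of functions $\{0,1\}^{\cE}\to\F_p$.

If $\cT\subset\cV$ and $|\cT|\le K$, the eigenvalue bound shows that the number of edges inside $\cT$ is at most
\begin{align}\label{eq:exp}
\tfrac12\left(d|\cT|^2/|\cV|+2h|\cT|\right)\le2h|\cT|.
\end{align}
Call $\cP\subset\cE$ \emph{closed} if every vertex has either all of its edges in $\cP$ or at most $2h+1$ of them. Intersections of closed sets are closed, so each $\cP$ has a smallest closed superset $\overline{\cP}$. Let $\cT(\cP)$ be the set of vertices all of whose edges lie in $\overline{\cP}$. Call a set of edges \emph{small} if it is contained in $\overline{\cP_0}$ for some $\cP_0$ with $|\cP_0|<K$. Every set of fewer than $K$ edges is small, and subsets and closures of small sets are small. Moreover,
\begin{align}\label{eq:small}
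|\cT(\cP)|<K\quad\text{for every small }\cP.
\end{align}
To see this, start from $\cP_0$, and repeatedly choose a new vertex with at least $2h+2$ edges in the current set and add all its edges. The process ends at $\overline{\cP_0}$, having chosen exactly $\cT(\cP_0)$. Each chosen vertex has at least $2h+2$ edges that lie in $\cP_0$ or lead to earlier chosen vertices. If there were $K$ steps, \eqref{eq:exp} would give $(2h+2)K\le2|\cP_0|+2hK$, contradicting $|\cP_0|<K$.

Put $j=6h+1$. Then
\begin{align}\label{eq:dj}
d-j=144r^2-72r-1\ge(144r+3)(r-1)=(2j+1)(r-1).
\end{align}
The next lemma is a form of the known fact that a low-degree polynomial in characteristic $p$ cannot vanish on all inputs of a given weight modulo $r$ (cf.\ \cite{Green,AR}).

\begin{lemma}\label{lem:weights}
Let $|\cY|\ge(2j+1)(r-1)$ and $\gamma\in\F_r$. There is $\mu_\gamma:\{0,1\}^{\cY}\to\F_p$, supported on vectors of weight $\gamma$ modulo $r$, such that $\sum_u\mu_\gamma(u)=1$ and $\sum_u\mu_\gamma(u)u^{\cI}=0$ whenever $1\le|\cI|\le j$.
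\end{lemma}
\begin{proof}
By linear duality, it suffices to show that $f(0)=0$ for every polynomial $f$ of degree at most $j$ that vanishes on all vectors of weight $\gamma$ modulo $r$. Take $2j+1$ disjoint groups of $r-1$ variables. For $a\in\{0,\dots,r-1\}^{2j+1}=\F_r^{2j+1}$, let $\tilde f(a)$ be the value of $f$ when the first $a_i$ variables of group $i$ are $1$ and all other variables are $0$. Then $\tilde f$ is a sum of functions of at most $j$ coordinates each. So it is a linear combination of characters $a\mapsto\omega^{\nu\cdot a}$, where $\nu$ has at most $j$ nonzero entries and $\omega$ is a primitive $r$-th root of unity in an extension of $\F_p$. No two such $\nu$ differ by a nonzero multiple of the all-one vector. These characters are thus distinct on the subgroup $\sum_ia_i=0$, and hence linearly independent on its coset $\sum_ia_i=\gamma$. Since $\tilde f$ vanishes on that coset, $\tilde f=0$, and $f(0)=\tilde f(0)=0$.
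\end{proof}

Define
\begin{align}
\Vs=\operatorname{span}\{z^{\cI}:\cI\text{ small}\},\qquad V_C=\{f\in\Vs:f=b_Cf\}.
\end{align}
Two violations $C,C'$ are \emph{compatible} if $b_Cb_{C'}\ne0$.

\begin{lemma}\label{lem:basis}
The space $\Vs$ has a basis that contains the constant $1$ and contains a basis of $V_C$ for every violation $C$.
\end{lemma}
\begin{proof}
Order the monomials totally, first by degree. A monomial is \emph{standard} for $\cZ\subset\{0,1\}^{\cE}$ if, on $\cZ$, it is not a linear combination of smaller monomials. Let $\tau$ range over sets of pairwise compatible violations. Write $b_\tau=\prod_{C\in\tau}b_C$, and let $\cE(\tau)$ be the set of edges at the vertices of $\tau$. If $\cT$ contains these vertices, let $\cZ(\tau,\cT)$ be the set of $z$ for which the violations $C$ at vertices of $\cT$ with $b_C(z)=1$ are exactly those in $\tau$.

\emph{Step 1.} Let $\cP$ be small and closed, let $\cI\cup\cE(\tau)\subset\cP$, and put $\cT_0=\cT(\cI\cup\cE(\tau))$. We show, by the argument of \cite{AR}, that $z^{\cI}$ is standard for $\cZ(\tau,\cT(\cP))$ if and only if it is standard for $\cZ(\tau,\cT_0)$.

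Suppose $\cT_0\subsetneq\cT\subset\cT(\cP)$. By \eqref{eq:exp} and \eqref{eq:small}, some $v\in\cT\setminus\cT_0$ has at most $4h$ edges leading to $\cT\setminus\cT_0$. Also, $v$ has at most $2h+1$ edges in the closure of $\cI\cup\cE(\tau)$, and this closure contains $\cI$ and all edges at $\cT_0$. Hence the set $\cJ$ of edges at $v$ that lie in $\cI$ or lead to $\cT$ has size at most $j$. By \eqref{eq:dj}, Lemma \ref{lem:weights} applies to $\cY=\cE(v)\setminus\cJ$. Let $\gamma(z_{\cJ})$ be the weight modulo $r$ that $z_{\cY}$ must have for $\ell_v(z)=0$, and define
\begin{align}
(\Phi f)(z)=\sum_{u\in\{0,1\}^{\cY}}\mu_{\gamma(z_{\cJ})}(u)\,f(u,z_{\cE\setminus\cY}).
\end{align}
The edges in $\cY$ meet no other vertex of $\cT$, and $v$ is not a vertex of $\tau$. So if $f$ vanishes on $\cZ(\tau,\cT)$, then $\Phi f$ vanishes on $\cZ(\tau,\cT\setminus\{v\})$. The map $\Phi$ fixes a monomial $z^{\cI'}$ if $\cI'\cap\cY=\emptyset$, and in particular it fixes $z^{\cI}$. It kills $z^{\cI'}$ if $1\le|\cI'\cap\cY|\le j$. Otherwise it sends $z^{\cI'}$ to $z^{\cI'\setminus\cY}$ times a function of $z_{\cJ}$, which has degree less than $|\cI'|$. Therefore, if $z^{\cI}$ plus a combination of smaller monomials vanishes on $\cZ(\tau,\cT)$, a function of the same form vanishes on $\cZ(\tau,\cT\setminus\{v\})$. The reverse implication holds because the first set is contained in the second. Removing one vertex at a time proves the claim.

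\emph{Step 2.} Call $(\tau,\cI)$ \emph{admissible} if $\cI\cup\cE(\tau)$ is small and $z^{\cI}$ is standard for $\cZ(\tau,\cT(\cI\cup\cE(\tau)))$. Its \emph{support} is the closure of $\cI\cup\cE(\tau)$, and its function is $b_\tau z^{\cI}$. Let $\cP$ be small and closed, and let $V(\cP)$ be the space of functions of $z_{\cP}$.

The sets $\cZ(\tau,\cT(\cP))$ with $\cE(\tau)\subset\cP$ partition $\{0,1\}^{\cE}$, and membership in them depends only on $z_{\cP}$. On each of them, the standard monomials $z^{\cI}$ with $\cI\subset\cP$ form a basis of the functions of $z_{\cP}$. Indeed, they are independent, and a relation that reduces a nonstandard monomial stays valid when the variables outside $\cP$ are set to $0$. By Step 1, these monomials are those for which $(\tau,\cI)$ is admissible. On $\cZ(\tau',\cT(\cP))$ the function $b_\tau$ equals $1$ if $\tau\subset\tau'$ and $0$ otherwise. By block triangularity, the functions of the admissible pairs with support in $\cP$ form a basis of $V(\cP)$. For the same reason, if $C$ is a violation at a vertex of $\cT(\cP)$, those with $C\in\tau$ form a basis of $\{f\in V(\cP):f=b_Cf\}$.

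\emph{Step 3.} For each small closed $\cP$, the number of admissible pairs with support $\cP$ equals the number of sets with closure $\cP$. This follows by induction on $|\cP|$, since both counts sum to $2^{|\cP|}$ over the closed subsets of $\cP$. So there are $\dim\Vs$ admissible pairs. Their functions span $\Vs=\sum_{\cP}V(\cP)$, and hence form a basis. The pair $(\emptyset,\emptyset)$ gives the constant $1$.

Finally, let $C=(v,a)$ and $f\in V_C$. Write $f=b_Cf'$, where $f'$ does not involve $z_{\cE(v)}$. If $z^{\cI}$ occurs in $f'$, then $z^{\cI\cup\cE(v)}$ occurs in $f$, so $\cI\cup\cE(v)$ is small. By Step 2 applied to its closure, $b_Cz^{\cI}$ is a combination of basis elements with $C\in\tau$. All such elements lie in $V_C$, so they form a basis of $V_C$.
\end{proof}

\subsection{A Word That Cancels at Every Server}
Call $\cI\subset\cE$ \emph{heavy} if $\cE\setminus\cI$ is small, and \emph{light} otherwise. Subsets of light sets are light, and
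\begin{align}\label{eq:light}
|\cI|\le M-K\quad\text{for every light }\cI.
\end{align}
Let $F$ be the free group with one letter $[\cI]$ for each $\cI\subset\cE$, and let $\Fl$ be the subgroup generated by the light letters. For $C=(v,a)$, let $\rho_C:V\to V$ be the substitution $z_{\cE(v)}=a$. It sends each monomial to a monomial or to $0$. We use the same symbol for the corresponding endomorphism of $F$,
\begin{align}
\rho_C[\cI]=\begin{cases}[\cI\setminus\cE(v)],&\text{if }a_e=1\text{ for all }e\in\cI\cap\cE(v),\\ \text{the empty word},&\text{otherwise.}\end{cases}
\end{align}
On both $V$ and $F$, the map $\rho_C$ is idempotent, and $\rho_C\rho_{C'}=\rho_{C'}\rho_C$ for compatible $C,C'$. Also $\rho_C\Fl\subset\Fl$. In Lemma \ref{lem:orbit}, a letter will stand for a sequence of updates, and $\rho_Cw$ will be what a server with violation $C$ sees of the word $w$.

\begin{lemma}\label{lem:word}
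For every finite $p$-group $\Gamma$ there is $w\in F$, in which the exponents of the letter $[\cE]$ sum to $1$ modulo $p$, such that $\theta(\rho_Cw)\in\theta(\Fl)$ for every violation $C$ and every homomorphism $\theta:F\to\Gamma$.
\end{lemma}
\begin{proof}
\emph{Step 1: linear algebra.} Write $V=V_0\oplus V_1$, where $V_0$ and $V_1$ are spanned by the light and the heavy monomials, respectively. Let
\begin{align}
\langle f,f'\rangle=\sum_{z}(-1)^{M-\sum_ez_e}f(z)f'(z),
\end{align}
which is the coefficient of $z^{\cE}$ in $ff'$. This form is nondegenerate, and $\langle z^{\cI},z^{\cI'}\rangle=\mathbf{1}[\cI\cup\cI'=\cE]$. So $V_0\perp\Vs$, and by counting dimensions $V_0=\Vs^{\perp}$. The form thus identifies $V_1$ with the dual of $\Vs$. Since $(\ker\rho_C)^\perp=\{f:f=b_Cf\}$, we also have $V_C^\perp=V_0+\ker\rho_C$.

Take the basis of $V_1$ dual to that of Lemma \ref{lem:basis}. Let $\eta_C$ be the coordinate projection of $V_1$ that keeps the duals of the basis elements lying in $V_C$. The maps $\eta_C$ commute. For incompatible $C,C'$ we have $V_C\cap V_{C'}=0$, so $\eta_C\eta_{C'}=0$. Let $\hat\rho_C$ be the idempotent that $\rho_C$ induces on $V_1\cong V/V_0$. Both $\eta_C$ and $\hat\rho_C$ have kernel $V_1\cap(V_0+\ker\rho_C)$, and therefore
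\begin{align}\label{eq:samekernel}
\eta_C\hat\rho_C=\eta_C,\qquad\hat\rho_C\eta_C=\hat\rho_C.
\end{align}
Let $f^*\in V_1$ be the dual of the basis element $1$. Since $1\notin V_C$, we have $\eta_Cf^*=0$, so
\begin{align}\label{eq:fstar}
\langle f^*,1\rangle=1,\qquad\rho_Cf^*\in V_0\quad\text{for all }C.
\end{align}

\emph{Step 2: the Magnus expansion} \cite{MKS}. Expand each word as a power series over $\F_p$ in noncommuting variables, by $[\cI]\mapsto1+X_{\cI}$. Identify $X_{\cI}$ with $z^{\cI}$, so that the homogeneous part of degree $k$ lies in $V^{\otimes k}$. Let $F_k$ be the normal subgroup of words whose expansion is $1$ plus terms of degree at least $k$. The degree-$k$ part is a homomorphism $\lambda_k:F_k\to V^{\otimes k}$ with kernel $F_{k+1}$. Denote its image by $\Lambda_k$. We need three facts.

(a) An endomorphism $\psi$ of $F$ acts on expansions by substitution. If $\bar\psi:V\to V$ is the linear part of this substitution, then $\psi F_k\subset F_k$ and $\lambda_k\psi=\bar\psi^{\otimes k}\lambda_k$. Every linear map of $V$ is some $\bar\psi$, so $\Lambda_k$ is invariant under the $k$-th tensor power of every linear map.

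(b) Applying (a) to the retraction $F\to\Fl$ that deletes the heavy letters gives $\lambda_k(\Fl\cap F_k)=\Lambda_k\cap V_0^{\otimes k}$.

(c) For some $k$ depending only on $\Gamma$, every homomorphism $\theta:F\to\Gamma$ is trivial on $F_k$. Indeed, the augmentation ideal of $\F_p[\Gamma]$ is nilpotent, and substituting $X_{\cI}=\theta([\cI])-1$ in the expansion of a word gives its image under $\theta$.

By (c) and \eqref{eq:fstar}, it suffices to find, for every $k\ge2$, a word $w$ with
\begin{align}\label{eq:ind}
\lambda_1(w)=f^*,\qquad\rho_Cw\in\Fl F_k\quad\text{for all }C.
\end{align}
For $k=2$, any $w$ with $\lambda_1(w)=f^*$ works, because $\rho_Cf^*\in V_0=\lambda_1(\Fl)$.

\emph{Step 3: from $k$ to $k+1$.} Assume \eqref{eq:ind}, and write $\rho_Cw=u_Cg_C$ with $u_C\in\Fl$ and $g_C\in F_k$. Applying $\rho_C$ once more, we may assume $\rho_Cg_C=g_C$. Put $E_C=\lambda_k(g_C)$. For compatible $C,C'$, the identity $\rho_{C'}\rho_Cw=\rho_C\rho_{C'}w$ gives
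\begin{align}
(\rho_{C'}g_C)(\rho_Cg_{C'})^{-1}=(\rho_{C'}u_C)^{-1}(\rho_Cu_{C'})\in\Fl\cap F_k.
\end{align}
Decompose $V^{\otimes k}=U_0\oplus\dots\oplus U_k$, where $U_i$ is spanned by the tensor products of monomials with exactly $i$ heavy factors. By (a) and (b),
\begin{align}\label{eq:cocycle}
\rho_C^{\otimes k}E_C=E_C,\qquad\rho_{C'}^{\otimes k}E_C-\rho_C^{\otimes k}E_{C'}\in U_0\quad\text{for compatible }C,C'.
\end{align}
Suppose that all $E_C$ lie in $U_0\oplus\dots\oplus U_i$ with $i\ge1$, and let $E_C^i$ be their components in $U_i$. We will remove these components. Define the idempotents
\begin{align}
\alpha_C=(\rho_C|_{V_0}\oplus\hat\rho_C)^{\otimes k},\qquad\beta_C=(\rho_C|_{V_0}\oplus\eta_C)^{\otimes k}.
\end{align}
They preserve each of $U_0,\dots,U_k$, and \eqref{eq:samekernel} gives $\beta_C\alpha_C=\beta_C$ and $\alpha_C\beta_C=\alpha_C$. The difference $\rho_C^{\otimes k}-\alpha_C$ lowers the number of heavy factors. Hence \eqref{eq:cocycle} gives
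\begin{align}\label{eq:top}
\alpha_CE_C^i=E_C^i,\qquad\alpha_{C'}E_C^i=\alpha_CE_{C'}^i\quad\text{for compatible }C,C'.
\end{align}
We claim that, for \emph{all} $C,C'$, the maps $\beta_C$ and $\beta_{C'}$ commute on $U_i$ and
\begin{align}\label{eq:glue}
\beta_C\beta_{C'}E_{C'}^i=\beta_{C'}\beta_CE_C^i.
\end{align}
For compatible $C,C'$ they commute by their definition, and \eqref{eq:glue} follows by applying $\beta_C\beta_{C'}$ to the second equation in \eqref{eq:top}. For incompatible $C,C'$ both products vanish on $U_i$, because $\eta_C\eta_{C'}=0$ and $i\ge1$.

Order the violations arbitrarily, and put
\begin{align}
E=\sum_{C'}\Big(\prod_{C''<C'}(1-\beta_{C''})\Big)\beta_{C'}E_{C'}.
\end{align}
Then $E\in\Lambda_k$ by (a), and $E\in U_0\oplus\dots\oplus U_i$. Let $E^i$ be its component in $U_i$. By commutativity on $U_i$, \eqref{eq:glue} and telescoping,
\begin{align}
\beta_CE^i=\sum_{C'}\Big(\prod_{C''<C'}(1-\beta_{C''})\Big)\beta_{C'}\beta_CE_C^i
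=\Big(1-\prod_{C'}(1-\beta_{C'})\Big)\beta_CE_C^i=\beta_CE_C^i.
\end{align}
Applying $\alpha_C$ gives $\alpha_CE^i=E_C^i$. Choose $g\in F_k$ with $\lambda_k(g)=E$, and replace $w$ by $wg^{-1}$. This preserves \eqref{eq:ind}, since $k\ge2$. It replaces $g_C$ by $g_C(\rho_Cg)^{-1}$, and $E_C$ by $E_C-\rho_C^{\otimes k}E$, which lies in $U_0\oplus\dots\oplus U_{i-1}$.

After at most $k$ such replacements, all $E_C$ lie in $\Lambda_k\cap U_0$. By (b), $g_C\in\Fl F_{k+1}$ for all $C$. This is \eqref{eq:ind} for $k+1$.
\end{proof}

\subsection{The Size of an Orbit}
\begin{lemma}\label{lem:orbit}
Suppose that $|\A|$ is coprime to $r$, and let $G$ be as in Lemma \ref{lem:group}. For every $s\in\prod_n\cS_n'$,
\begin{align}
\log|Gs|\ge\frac{2^M}{m^M}\sum_{x\in[m]^{\cE}}\log\frac{|\A|}{|\A_{\cR_x}(s)|}.
\end{align}
\end{lemma}
\begin{proof}
Fix a prime $p$ dividing $|\A|$, so that $p\ne r$, and let $\A_p$ be the Sylow $p$-subgroup of $\A$. Let $\Gamma$ be a Sylow $p$-subgroup of $G$ that contains a Sylow $p$-subgroup of the stabilizer of $s$. Then $|\Gamma s|=|Gs|_p$. Since $G_{\cB_y}$ is normal, $\Gamma\cap G_{\cB_y}$ is a Sylow $p$-subgroup of $G_{\cB_y}$, and so $\chi$ maps it onto $\A_p$. For every $y$ and $\Delta\in\A_p$, choose $g_{y,\Delta}\in\Gamma\cap G_{\cB_y}$ with $\chi(g_{y,\Delta})=\Delta$.

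Let $\Xi$ be the free group on the symbols $(y,\Delta)$. For $\cI\subset\cE$ and $x\in[m]^{\cE}$, define a homomorphism $\varphi_{\cI,x}:\Xi\to\Gamma$ by
\begin{align}
\varphi_{\cI,x}(y,\Delta)=\begin{cases}g_{y,\Delta},&\text{if }z(x,y)^{\cI}=1,\\ \text{the identity},&\text{otherwise.}\end{cases}
\end{align}
It depends on $x$ only through $x_{\cI}$. Let $\Xi_0$ be the subgroup of those $\xi\in\Xi$ for which $\varphi_{\cI,x}(\xi)$ fixes $s$ for all light $\cI$ and all $x$. By \eqref{eq:light} and \eqref{eq:param}, it is an intersection of at most $2^Mm^{M-K}=m^M/2^M$ subgroups, each of index at most $|\Gamma s|$. Thus
\begin{align}\label{eq:upper}
\log[\Xi:\Xi_0]\le\frac{m^M}{2^M}\log|Gs|_p.
\end{align}

Take the word $w$ that Lemma \ref{lem:word} provides for $\Gamma$. Let $w_{\cI}\in\mathbb{Z}$ be the exponent sum of $[\cI]$ in $w$, and let $f(z)=\sum_{\cI}w_{\cI}z^{\cI}$. Define a homomorphism
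\begin{align}
\Psi:\Xi\to\A_p^{[m]^{\cE}},\qquad\Psi(y,\Delta)=\big(f(z(x,y))\,\Delta\big)_{x\in[m]^{\cE}}.
\end{align}
It is surjective. Indeed, fix $x^*$, and for $\cI\subset\cE$ let $y_{\cI}$ be the indicator of $\{(e,x_e^*):e\in\cI\}$. The sum $\sum_{\cI}(-1)^{M-|\cI|}f(z(x,y_{\cI}))$ equals $w_{\cE}$ if $x=x^*$. It equals $0$ otherwise, since adding to $\cI$ an edge with $x_e\ne x_e^*$ does not change $z(x,y_{\cI})$. As $w_{\cE}\equiv1\pmod p$, the image of $\Psi$ contains every vector supported at $x^*$.

We next show that $\Psi(\xi)_x\in\A_{\cR_x}(s)$ for all $\xi\in\Xi_0$ and all $x$. Define $\theta:F\to\Gamma$ by $\theta([\cI])=\varphi_{\cI,x}(\xi)$. Then $\theta(\Fl)$ fixes $s$, and
\begin{align}
\chi(\theta(w))=\sum_{\cI}w_{\cI}\,\chi(\varphi_{\cI,x}(\xi))=\Psi(\xi)_x.
\end{align}
Consider a server $n=(C,x_{\cE(v)})$ of $\cR_x$. By \eqref{eq:sees}, $g_{y,\Delta}$ acts trivially on $\cS_n'$ unless $b_C(z(x,y))=1$. When $b_C(z(x,y))=1$, the polynomials $z^{\cI}$ and $\rho_Cz^{\cI}$ take the same value at $z(x,y)$. Comparing symbol by symbol in $\xi$, we see that $\theta([\cI])$ and $\theta(\rho_C[\cI])$ act identically on $\cS_n'$, for every $\cI$. Hence so do $\theta(w)$ and $\theta(\rho_Cw)$. The latter lies in $\theta(\Fl)$, so it fixes $s_n$. Therefore $\theta(w)$ fixes $s_n$ for all $n\in\cR_x$, and $\Psi(\xi)_x\in\A_{\cR_x}(s)$.

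It follows that
\begin{align}\label{eq:lower}
[\Xi:\Xi_0]\ge\prod_x[\A_p:\A_p\cap\A_{\cR_x}(s)]=\prod_x|\A/\A_{\cR_x}(s)|_p.
\end{align}
Combine \eqref{eq:upper} with \eqref{eq:lower}, and sum over the primes $p$ dividing $|\A|$.
\end{proof}

The converse statements now follow.

\begin{proof}
{\bf (Lower bound in part 1)} Suppose that $H(\bW^{(t)}\mid\bS^{(t)}_{\cR})\le\varepsilon\log|\A|$ always holds. For the updates given by Lemma \ref{lem:group}, we apply \eqref{eq:Horbit}, Lemma \ref{lem:orbit} and \eqref{eq:Hequiv} in turn:
\begin{align}
\sum_nH(\bS_n^{(t)})&\ge(1-\delta)\,\mathbb{E}\log|Gs|\\
&\ge2^M\Big((1-\delta)\log|\A|-\frac1{m^M}\sum_xH(\bW^{(t)}\mid\bS^{(t)}_{\cR_x})\Big)\\
&\ge2^M(1-\delta-\varepsilon)\log|\A|.
\end{align}
Letting $\delta\to0$ gives $C_s\ge(1-\varepsilon)2^M\ge(1-\varepsilon)2^{c_rN}$. This also proves Remark \ref{rem:weak}.

{\bf (Lower bound in part 2)} Place $\Pi_2(\lfloor N/2\rfloor)$ and $\Pi_3(\lceil N/2\rceil)$ on disjoint sets of servers. The recovery sets are those of either pattern, and the tolerated sets are the unions of one tolerated set from each. The result is feasible. Write $\A$ as the product of a $2$-group and a group of odd order, and let $\A'$ be the larger factor, so that $\log|\A'|\ge\frac12\log|\A|$. Keep only the servers of the half whose prime does not divide $|\A'|$. Regard the $\A'$-component as the message, and the other component of each increment as randomness of the user. The resulting scheme satisfies the assumptions of Remark \ref{rem:weak}. Hence $C_s\ge\frac122^{\min(c_2,c_3)\lfloor N/2\rfloor}\ge2^{cN}$ for $c=\min(c_2,c_3)/3$ and large $N$.

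{\bf (Corollary \ref{cor:hom})} Let the qualified sets be those that contain a recovery set of the pattern just constructed. All tolerated sets are unqualified. Given an additively homomorphic scheme, store a sharing of the message. To update, send a fresh sharing of the increment to all servers, and let each server combine its two shares. The storage is always a possible sharing of the current message, so recoverability holds. The assumptions of Remark \ref{rem:weak} hold with $\cD_{\cB}=\emptyset$, and the proof of part 2 uses no others. Finally, $H(\bS_n^{(t)})\le\log|\cS_n|$.
\end{proof}

\section{Achievability Proof of Theorem \ref{thm:main}}
A small instance shows why the characteristic matters.

\subsection{Motivating Example}
Take $r=2$ and $m=1$, and let the graph be a $4$-cycle, with
\begin{align}
\ell_1=1+z_4+z_1,\quad\ell_2=z_1+z_2,\quad\ell_3=z_2+z_3,\quad\ell_4=z_3+z_4.
\end{align}
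Each vertex has two violations. So there are eight servers, and together they form the only recovery set. Let each server keep one register. When all of $\cB_y$ drops out, let every available server add $\bD$ to its register. For $y=(0,0,0,0)$ only $\ell_1$ is nonzero, and one server is available. For $y=(0,1,0,0)$ the forms $\ell_1,\ell_2,\ell_3$ are nonzero, and three servers are available. By \eqref{eq:sum} the number is always odd, so in characteristic $2$ the sum of the registers always increases by $\bD$. In any other characteristic, the two updates increase the sum by the different multiples $\bD$ and $3\bD$. The converse says that on the graphs of Theorem \ref{thm:main}, no scheme can correct this overcounting with subexponential storage.

\subsection{General Scheme}
\subsubsection{Construction of the Storage}
Both upper bounds use abelian groups $\cS_n$ and, for each $\cB\in\mathfrak{B}$, a homomorphism $\mathrm{enc}_{\cB}:\A\to\prod_n\cS_n$ whose components in $\cB$ are zero. At all times the storage has the form
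\begin{align}\label{eq:inv}
\bS_{[N]}^{(t)}=\sum_{\cB\in\mathfrak{B}}\mathrm{enc}_{\cB}(\bW_{\cB}^{(t)}),\qquad\sum_{\cB\in\mathfrak{B}}\bW_{\cB}^{(t)}=\bW^{(t)},
\end{align}
and the coordinator initializes it in this form.

For $\Pi_r(N)$ and $\A=\F_q^L$ of characteristic $r$, let $\cS_n=\A$, and let $\mathrm{enc}_{\cB}(W)$ equal $W$ at every server outside $\cB$. Each server stores at most $L$ symbols.

For an arbitrary feasible pattern and arbitrary $\A$, we use the replicated sharing of Ito, Saito and Nishizeki \cite{ISN}. Server $n$ has one register in $\A$ for each tolerated set that does not contain $n$, and $\mathrm{enc}_{\cB}(W)$ places $W$ in all registers labeled $\cB$ and $0$ in the others. Each server has at most $2^{N-1}$ registers, so $C_s\le N2^{N-1}$.

\subsubsection{Execution of the Read Operation}
In the first scheme, a user who reads from $\cR_x$ computes
\begin{align}
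\sum_{C=(v,a)}\ell_v(a)\,\bS^{(t)}_{(C,x_{\cE(v)})}.
\end{align}
By \eqref{eq:sees} and \eqref{eq:sum}, the coefficient of $\bW^{(t)}_{\cB_y}$ in this sum is
\begin{align}
\sum_{C=(v,a)}\ell_v(a)\,b_C(z(x,y))=\sum_v\ell_v(z(x,y))=1.
\end{align}
So the result is $\bW^{(t)}$. In the second scheme, feasibility ensures that every recovery set contains, for each $\cB$, a server outside $\cB$. This server holds $\bW_{\cB}^{(t)}$, and the user adds these values.

\subsubsection{Execution of the Update Operation}
The user splits the increment uniformly at random as $\bD^{(t)}=\sum_{\cB}\bD_{\cB}$, where $\cB$ ranges over the tolerated sets that contain $\cD^{(t)}$, and computes
\begin{align}
\bQ^{(t)}_{[N]}=\sum_{\cB\supset\cD^{(t)}}\mathrm{enc}_{\cB}(\bD_{\cB}).
\end{align}
The components in $\cD^{(t)}$ are zero. Each available server adds its component to its storage, which preserves \eqref{eq:inv}. If $\cX\cup\cD^{(t)}\subset\cB_0\in\mathfrak{B}$, then $\bQ_{\cX}^{(t)}$ is a function of $(\bD_{\cB})_{\cB\ne\cB_0}$, which is independent of $\bD^{(t)}$. Hence the update is secure. It uses no information about the past, and Theorem \ref{thm:main} is proved.

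\section{Conclusion}
We showed that memoryless finite-state RDCDS with general recovery sets and tolerated sets has worst-case storage cost $2^{\Theta(N)}$, for nonlinear as well as linear schemes. Supporting updates can raise the cost from linear to exponential in $N$, and whether it does so can depend on the characteristic of the message alphabet. Our constants $c_r$ are very small, and the best exponent remains open. The proof uses very long sequences of updates, so it also leaves open how much storage a system needs when the number of updates is bounded in advance.

\end{document}
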